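# A short proof that the invariant likelihood ratio is growth-rate optimal

Claude

*Autonomous unpublished manuscript*

**Abstract.** We revisit the theorem of Pérez-Ortiz, Lardy, de Heide and Grünwald on testing between two models generated by an amenable group. It states that the infimum of the Kullback–Leibler (KL) divergence between mixtures of the two models equals the divergence between the two laws of a maximal invariant. We give a one-page proof: write the divergence as an integral of testing problems, average the best test for each problem over the group, and apply dominated convergence. The action need not be free, continuous or proper. The original moment conditions are replaced by the requirement that the infimum be finite, which cannot be dropped. As a consequence, the Bayesian t-test with a Cauchy prior is growth-rate optimal, a case that the original theorem does not cover.

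## 1. Introduction

We give a short proof of the main theorem of Pérez-Ortiz, Lardy, de Heide and Grünwald (2024), cited below as PLHG. Let a group $G$ act on a sample space $\mathcal X$, and let $\mathbf P$ and $\mathbf Q$ be two distributions for the data $X$. Write $\mathbf P_g$ and $\mathbf Q_g$ for the corresponding distributions of $gX$. The problem is to test

$$
\mathcal H_0: X\sim \mathbf P_g,\ g\in G\qquad\text{vs.}\qquad \mathcal H_1: X\sim \mathbf Q_g,\ g\in G. \tag{1}
$$

In the t-test, for instance, $\mathbf P$ and $\mathbf Q$ specify two effect sizes and $g$ is the unknown scale.

The law of a maximally invariant statistic $M=m(X)$ does not depend on $g$. It is therefore natural to measure evidence by the likelihood ratio

$$
T^M=\frac{\mathrm d\mathbf Q^M}{\mathrm d\mathbf P^M}(M). \tag{2}
$$

Is anything lost by ignoring the rest of the data? PLHG show that, for amenable $G$ and under regularity conditions,

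$$
\inf_{\mathbf\Pi_0,\mathbf\Pi_1}\mathrm{KL}(\mathbf\Pi_1\mathbf Q,\mathbf\Pi_0\mathbf P)=\mathrm{KL}(\mathbf Q^M,\mathbf P^M). \tag{3}
$$

Here $\mathbf\Pi_0$ and $\mathbf\Pi_1$ range over the probability distributions on $G$, and $\mathbf\Pi\mathbf P=\int\mathbf P_g\,\mathrm d\mathbf\Pi(g)$. It follows that $T^M$ is growth-rate optimal in the worst case (GROW) among all *e*-statistics.

The counterpart of this result for power is the Hunt–Stein theorem, which is proved by averaging tests over the group. PLHG point out that this argument relies on the linearity of power, and they develop a different one for their nonlinear objective. Our observation is that a classical formula restores linearity: the KL divergence is an integral of the optimal values of linear testing problems. Averaging handles each of these problems, and it also supplies the bound needed to pass to the limit under the integral.

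Section 2 fixes the setting and reviews earlier work. Section 3 states the results and applies them to the t-test. Section 4 discusses the assumptions, and Section 5 contains the proofs.

## 2. Preparation for the Main Results

### 2.1. Notation

The sample size plays no role, so $X$ denotes the whole sample. Our $\mathcal X$ and $M$ are the $\mathcal X^n$ and $M_n$ of PLHG. Topological spaces carry their Borel $\sigma$-algebras. A *prior* is a probability distribution on $G$, and a *test* is a measurable function with values in $[0,1]$.

We write $\mathbf E^{\mathbf A}$ for expectation under $\mathbf A$, $\mathbf A^M$ for the law of $M$ under $\mathbf A$, and $t^+=\max(t,0)$. The divergence $\mathrm{KL}(\mathbf A,\mathbf B)$ equals $\mathbf E^{\mathbf A}[\ln(\mathrm d\mathbf A/\mathrm d\mathbf B)]$ if $\mathbf A\ll\mathbf B$, and $\infty$ otherwise.

Beyond basic integration theory, the proof of (3) uses only the existence of conditional distributions (see, e.g., Chang and Pollard, 1997). If $X$ and $M=m(X)$ take values in Polish spaces, there is a Markov kernel $u\mapsto\mathbf P^{X|u}$, the law of $X$ given $M=u$, such that $\mathbf P^{X|u}\{x:m(x)=u\}=1$ for $\mathbf P^M$-almost every $u$.

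### 2.2. Group invariance

A statistic $M=m(X)$ is *maximally invariant* if $m(x)=m(y)$ holds exactly when $y=kx$ for some $k\in G$. In that case $M$ has law $\mathbf P^M$ under every mixture $\mathbf\Pi\mathbf P$, and law $\mathbf Q^M$ under every mixture $\mathbf\Pi\mathbf Q$.

Let $G$ be a locally compact Polish group with right Haar measure $\rho$. We use the formulation of amenability on which the proof of PLHG is also based (see Bondar and Milnes, 1981, for equivalent ones). The group is *amenable* if it has compact subsets $C_1,C_2,\dots$ of positive measure such that

$$
\frac{\rho\{C_iK\}}{\rho\{C_i\}}\to1\qquad\text{for every nonempty compact }K\subseteq G, \tag{4}
$$

where $C_iK=\{ck:c\in C_i,\ k\in K\}$. We write $\mathbf U_i$ for the uniform prior on $C_i$, that is, $\mathbf U_i\{B\}=\rho\{B\cap C_i\}/\rho\{C_i\}$.

**Example 1 (t-test).** Let $G=(0,\infty)$ act by scaling on $\mathcal X=\{x\in\mathbb R^n:x_1\neq0\}$. Take $\mathbf P=N(\delta_0,1)^{\otimes n}$ and $\mathbf Q=N(\delta_1,1)^{\otimes n}$. Then (1) asks whether the ratio of mean to standard deviation is $\delta_0$ or $\delta_1$. The statistic $M=X/|X_1|$ is maximally invariant. Condition (4) holds with $\mathrm d\rho(\sigma)=\mathrm d\sigma/\sigma$ and $C_i=[\mathrm e^{-i},\mathrm e^{i}]$.

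### 2.3. *E*-statistics and their optimality criteria

An *e-statistic* for (1) is a statistic $S\ge0$ with $\mathbf E^{\mathbf P_g}[S]\le1$ for all $g$. Following Grünwald, de Heide and Koolen (2024), we call it *GROW* if, among all *e*-statistics, it maximizes

$$
\inf_{g\in G}\mathbf E^{\mathbf Q_g}[\ln S], \tag{5}
$$

and *relatively GROW* if it maximizes

$$
\inf_{g\in G}\Big\{\mathbf E^{\mathbf Q_g}[\ln S]-\sup_{S'\ e\text{-stat.}}\mathbf E^{\mathbf Q_g}[\ln S']\Big\}. \tag{6}
$$

An expectation whose negative part is infinite is read as $-\infty$.

### 2.4. The KL divergence in terms of tests

For probability distributions $\mathbf A,\mathbf B$ on a common space and $s>0$, define

$$
D_s(\mathbf A,\mathbf B)=\sup_{\varphi\text{ test}}\big\{\mathbf E^{\mathbf A}[\varphi]-s\,\mathbf E^{\mathbf B}[\varphi]\big\}-(1-s)^+. \tag{7}
$$

Each test is scored by its power minus $s$ times its size. The best constant test scores $(1-s)^+$, so $D_s\ge0$ is the gain from looking at the data. It is often called the hockey-stick divergence. The following formula is known, and we include its proof in Section 5.2.

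**Lemma 1.** *If $\mathbf A\ll\mathbf B$, then the supremum in (7) is attained, and*

$$
\mathrm{KL}(\mathbf A,\mathbf B)=\int_0^\infty D_s(\mathbf A,\mathbf B)\,\frac{\mathrm ds}{s}. \tag{8}
$$

### 2.5. Previous and related work

Identity (3), its consequences for the two GROW criteria, and the use of uniform priors on almost invariant sets to approach the infimum are due to PLHG. Theirs is the only earlier proof of (3) that we know. It uses a Borel cross-section theorem to introduce coordinates in $G\times\mathcal X/G$, and applies the chain rule for KL. The conditional term is then split in two by means of a product of three growing compact sets. One part is controlled by a computation with left and right Haar measures. The other is controlled by a posterior Jensen inequality and Hölder's inequality, which is where moments of order $1+\varepsilon$ are needed. None of these steps occurs below.

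Both of our ingredients are classical. Averaging tests is the idea of Hunt and Stein (see Lehmann and Romano, 2005, Section 8.5, and Orbanz, 2024, for general convex problems). Our comparison of averages at two points of one orbit is akin to the shift-coupling arguments of Thorisson (1996).

Representations such as (8) go back to Österreicher and Feldman (1981) and Liese and Vajda (2006). For the form used here, see Sason and Verdú (2016, Proposition 3) and Hirche and Tomamichel (2024, Lemma 2.5). Liese and Vajda already used such a representation to transfer monotonicity and limit theorems from Bayes risks to divergences. What we add is the combination of these ideas into a proof of (3), together with the weaker hypotheses that result.

Duality theorems for the GROW criterion are given by Grünwald, de Heide and Koolen (2024) and, in great generality, by Ram, Larsson, Ruf and Ramdas (2026). We need only the elementary direction of this duality, which we prove, and only for the corollary.

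## 3. Main Results

### 3.1. The divergence between the two models

The idea is easiest to see for a finite group with uniform prior $\mathbf U$. Under $\mathbf U\mathbf P$ and under $\mathbf U\mathbf Q$, a test $\varphi$ has the same expectation as its average $|G|^{-1}\sum_g\varphi(gx)$, and this average is a function of $m(x)$. Hence $D_s(\mathbf U\mathbf Q,\mathbf U\mathbf P)=D_s(\mathbf Q^M,\mathbf P^M)$ for every $s$, and (8) shows that the two KL divergences agree. For an amenable group, the averages under $\mathbf U_i$ become constant on each orbit in the limit, and this turns out to be enough.

**Assumption 1.** The group $G$ is locally compact and Polish, the space $\mathcal X$ is Polish, and the action $G\times\mathcal X\to\mathcal X$ is measurable. The statistic $M=m(X)$ is maximally invariant and takes values in a Polish space.

**Theorem 1.** *Let Assumption 1 hold and let $G$ be amenable. Suppose that*

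$$
\mathrm{KL}(\mathbf\Pi_1\mathbf Q,\mathbf\Pi_0\mathbf P)<\infty\quad\text{for at least one pair of priors }\mathbf\Pi_0,\mathbf\Pi_1. \tag{9}
$$

*Then*

$$
\inf_{\mathbf\Pi_0,\mathbf\Pi_1}\mathrm{KL}(\mathbf\Pi_1\mathbf Q,\mathbf\Pi_0\mathbf P)=\mathrm{KL}(\mathbf Q^M,\mathbf P^M).
$$

This contains Theorem 2 of PLHG. Besides amenability, they assume the following:

1. $G$ and $\mathcal X$ are locally compact and Polish, and the action is free, continuous and proper.
2. The models have densities with a common support with respect to a relatively left-invariant measure.
3. Both $\mathbf E^{\mathbf Q}\big[|\ln(\mathrm d\mathbf Q/\mathrm d\mathbf P)|^{1+\varepsilon}\big]$ and $\mathbf E^{\mathbf Q}\big[|\ln T^M|^{1+\varepsilon}\big]$ are finite for some $\varepsilon>0$.

The first moment condition gives $\mathrm{KL}(\mathbf Q,\mathbf P)<\infty$, which is (9) with both priors concentrated at the identity. As for the range of $M$, their proof identifies it with the orbit space $\mathcal X/G$. Under condition 1 that space is locally compact, Hausdorff and second countable, hence Polish, so Assumption 1 holds.

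### 3.2. GROW for invariant hypotheses

**Corollary 2.** *Under the hypotheses of Theorem 1, $T^M$ is a GROW e-statistic for (1). If $\mathrm{KL}(\mathbf Q,\mathbf\Pi_0\mathbf P)<\infty$ for some prior $\mathbf\Pi_0$, then it is also relatively GROW.*

**Example 1 (continued).** In the t-test, $\mathrm{KL}(\mathbf Q,\mathbf P)=n(\delta_1-\delta_0)^2/2$, so $T^M$ is optimal in both senses.

Now let $\delta_0=0$ and draw the alternative effect size from a distribution $W$, so that $\mathbf Q=\int N(\delta,1)^{\otimes n}\,\mathrm dW(\delta)$. When $W$ is a centered Cauchy distribution, $T^M$ is the Bayes factor of the Bayesian t-test of Jeffreys (1961). PLHG (Section 3.3) treat distributions $W$ with a moment of order $2+\varepsilon$, and leave the Cauchy case undecided.

To apply Corollary 2, let $\mathbf\Pi_0$ be the law of the scale $\sqrt{1+\delta^2}$ when $\delta\sim W$. Then $\mathbf\Pi_0\mathbf P=\int N(0,1+\delta^2)^{\otimes n}\,\mathrm dW(\delta)$, where the second parameter is the variance. By the joint convexity of KL,

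$$
\mathrm{KL}(\mathbf Q,\mathbf\Pi_0\mathbf P)\le n\int\mathrm{KL}\big(N(\delta,1),N(0,1+\delta^2)\big)\,\mathrm dW(\delta)=\frac n2\int\ln(1+\delta^2)\,\mathrm dW(\delta).
$$

A logarithmic moment therefore suffices. In particular, the Cauchy Bayes factor is both GROW and relatively GROW for testing $\{\mathbf P_g\}$ against $\{\mathbf Q_g\}$.

## 4. Discussion

### 4.1. Finiteness cannot be dropped

Theorem 1 says that the infimum in (3) is either $\mathrm{KL}(\mathbf Q^M,\mathbf P^M)$ or $\infty$. It can be infinite even when $\mathbf Q^M=\mathbf P^M$.

**Example 2.** Let $G=\mathbb Z$ act on $\mathcal X=\mathbb Z\times\mathbb N$ by shifting the first coordinate, and let $M$ be the second coordinate. Put $p(j)=2^{-|j|}/3$, and let $w$ be a positive probability mass function on $\mathbb N$ with infinite entropy. Define

$$
\mathbf P\{(h,u)\}=p(h)w(u),\qquad \mathbf Q\{(h,u)\}=p(h-u)w(u),\qquad S(h,u)=\frac{p(h-u)}{w(u)}.
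$$

Then $T^M=1$. The statistic $S$ is an *e*-statistic, because $\mathbf E^{\mathbf P_g}[S]=\sum_hp(h-g)\sum_up(h-u)\le1$. For every $g$,

$$
\mathbf E^{\mathbf Q_g}[\ln S]=\sum_jp(j)\ln p(j+g)+\sum_uw(u)\ln\frac1{w(u)}=\infty.
$$

Thus $T^M$ is not GROW. By (10) below, every pair of mixtures has infinite divergence, so (3) fails as well.

### 4.2. Other divergences

The logarithm enters the proof of Theorem 1 only through the weight $1/s$ in (8). Let $f$ be convex and continuous on $[0,\infty)$ and twice continuously differentiable on $(0,\infty)$, with $f(1)=f'(1)=0$. By Taylor's formula, the proof of Lemma 1 gives the same representation for the $f$-divergence $\mathbf E^{\mathbf B}[f(\mathrm d\mathbf A/\mathrm d\mathbf B)]$, with weight $f''(s)$.

Suppose that $\mathbf Q\ll\mathbf P$ and that their $f$-divergence is finite. The argument of Section 5.2 then shows that the $f$-divergence between $\mathbf U_i\mathbf Q$ and $\mathbf U_i\mathbf P$ converges to that between $\mathbf Q^M$ and $\mathbf P^M$. The priors $\mathbf U_i$ depend neither on $f$ nor on the models.

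## 5. Proofs

### 5.1. Proof of Corollary 2

By Theorem 1, $\mathrm{KL}(\mathbf Q^M,\mathbf P^M)$ is finite, so $T^M$ is well defined. For every $g$ we have $\mathbf E^{\mathbf P_g}[T^M]=1$ and $\mathbf E^{\mathbf Q_g}[\ln T^M]=\mathrm{KL}(\mathbf Q^M,\mathbf P^M)$.

Let $S$ be any *e*-statistic. Take mixtures $\mathbf A=\mathbf\Pi_1\mathbf Q$ and $\mathbf B=\mathbf\Pi_0\mathbf P$ with finite divergence, and put $L=\mathrm d\mathbf A/\mathrm d\mathbf B$. Then $\ln S\le\ln L+S/L-1$ holds $\mathbf A$-almost surely, and $\mathbf E^{\mathbf A}[S/L]\le\mathbf E^{\mathbf B}[S]\le1$. Hence $(\ln S)^+$ is $\mathbf A$-integrable, and

$$
\int\mathbf E^{\mathbf Q_g}[\ln S]\,\mathrm d\mathbf\Pi_1(g)=\mathbf E^{\mathbf A}[\ln S]\le\mathrm{KL}(\mathbf\Pi_1\mathbf Q,\mathbf\Pi_0\mathbf P). \tag{10}
$$

Taking the infimum over the priors and using Theorem 1, we find that (5) is at most $\mathrm{KL}(\mathbf Q^M,\mathbf P^M)$. Since $T^M$ attains this value, it is GROW.

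For the second claim, fix $g$. The map $S'(X)\mapsto S'(gX)$ permutes the *e*-statistics, and $\mathbf E^{\mathbf Q_g}[\ln S'(X)]=\mathbf E^{\mathbf Q}[\ln S'(gX)]$. The supremum in (6) therefore does not depend on $g$. It is nonnegative, as $S'=1$ shows, and it is finite by (10) with $\mathbf\Pi_1$ concentrated at the identity. Thus (5) and (6) differ by a constant and have the same maximizers. ∎

### 5.2. Proof of the main theorem, Theorem 1

*Proof of Lemma 1.* Let $L=\mathrm d\mathbf A/\mathrm d\mathbf B$. The score of a test $\varphi$ is $\mathbf E^{\mathbf B}[(L-s)\varphi]$, which is largest for $\varphi=\mathbf 1\{L>s\}$. Since $\mathbf E^{\mathbf B}[L-s]=1-s$, we get

$$
D_s(\mathbf A,\mathbf B)=\begin{cases}\mathbf E^{\mathbf B}[(s-L)^+],&s<1,\\ \mathbf E^{\mathbf B}[(L-s)^+],&s\ge1.\end{cases}
$$

For every $t\ge0$, with $0\ln0=0$, direct integration gives

$$
\int_0^1(s-t)^+\frac{\mathrm ds}s+\int_1^\infty(t-s)^+\frac{\mathrm ds}s=t\ln t-t+1.
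$$

Set $t=L$ and take expectations under $\mathbf B$. Tonelli's theorem yields (8). ∎

*Proof of Theorem 1.* Every test based on $M$ is also a test based on $X$. Hence, for all priors and all $s>0$,

$$
D_s(\mathbf\Pi_1\mathbf Q,\mathbf\Pi_0\mathbf P)\ge D_s(\mathbf Q^M,\mathbf P^M). \tag{11}
$$

Applying Lemma 1 to the pairs with finite divergence gives "$\ge$" in (3).

For "$\le$", we may assume that $\mathrm{KL}(\mathbf Q,\mathbf P)<\infty$. Indeed, replace $(\mathbf Q,\mathbf P)$ by the pair of mixtures in (9). This leaves the laws of $M$ unchanged. It cannot decrease the infimum either, because $\mathbf\Pi(\mathbf\Pi_1\mathbf Q)$ is the mixture of $\mathbf Q$ under the convolution $\mathbf\Pi*\mathbf\Pi_1$, and likewise for $\mathbf P$. In particular $\mathbf Q\ll\mathbf P$, so $\mathbf U_i\mathbf Q\ll\mathbf U_i\mathbf P$ and $\mathbf Q^M\ll\mathbf P^M$.

**Averaging the best test.** Fix $s>0$. Let $\varphi_i$ attain the supremum in $D_s(\mathbf U_i\mathbf Q,\mathbf U_i\mathbf P)$, and define the test

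$$
\bar\varphi_i(x)=\frac1{\rho\{C_i\}}\int_{C_i}\varphi_i(gx)\,\mathrm d\rho(g).
$$

By Fubini's theorem,

$$
D_s(\mathbf U_i\mathbf Q,\mathbf U_i\mathbf P)=\mathbf E^{\mathbf Q}[\bar\varphi_i]-s\,\mathbf E^{\mathbf P}[\bar\varphi_i]-(1-s)^+\le D_s(\mathbf Q,\mathbf P). \tag{12}
$$

Since $\rho$ is right invariant, $\bar\varphi_i(kx)$ is given by the same formula as $\bar\varphi_i(x)$, with the integral taken over $C_ik$. The sets $C_i\setminus C_ik$ and $C_ik\setminus C_i$ both have measure $\rho\{C_i\cup C_ik\}-\rho\{C_i\}$. So (4) with $K=\{1,k\}$ gives, for all $x\in\mathcal X$ and $k\in G$,

$$
|\bar\varphi_i(kx)-\bar\varphi_i(x)|\le\frac{\rho\{C_i\cup C_ik\}}{\rho\{C_i\}}-1\to0. \tag{13}
$$

**Passing to a test based on $M$.** Define the test $\psi_i(u)=\int\bar\varphi_i\,\mathrm d\mathbf P^{X|u}$. For $\mathbf P$-almost every $x$, the distribution $\mathbf P^{X|m(x)}$ is concentrated on $\{y:m(y)=m(x)\}$, which is the orbit of $x$. For such $x$, (13) and bounded convergence give

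$$
\psi_i(m(x))-\bar\varphi_i(x)=\int\big(\bar\varphi_i(y)-\bar\varphi_i(x)\big)\,\mathrm d\mathbf P^{X|m(x)}(y)\to0.
$$

Because $\mathbf Q\ll\mathbf P$, this also holds for $\mathbf Q$-almost every $x$. By bounded convergence again, replacing $\bar\varphi_i(X)$ by $\psi_i(M)$ changes each expectation in (12) by $o(1)$. Therefore $D_s(\mathbf U_i\mathbf Q,\mathbf U_i\mathbf P)\le D_s(\mathbf Q^M,\mathbf P^M)+o(1)$. Together with (11), this shows that

$$
D_s(\mathbf U_i\mathbf Q,\mathbf U_i\mathbf P)\to D_s(\mathbf Q^M,\mathbf P^M)\qquad\text{for every }s>0. \tag{14}
$$

**Integrating over $s$.** By (12), the left side of (14) lies between $0$ and $D_s(\mathbf Q,\mathbf P)$. By Lemma 1, the integral of this bound against $\mathrm ds/s$ is $\mathrm{KL}(\mathbf Q,\mathbf P)<\infty$. Dominated convergence and Lemma 1 now give

$$
\mathrm{KL}(\mathbf U_i\mathbf Q,\mathbf U_i\mathbf P)=\int_0^\infty D_s(\mathbf U_i\mathbf Q,\mathbf U_i\mathbf P)\frac{\mathrm ds}s\ \longrightarrow\ \int_0^\infty D_s(\mathbf Q^M,\mathbf P^M)\frac{\mathrm ds}s=\mathrm{KL}(\mathbf Q^M,\mathbf P^M).
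$$

This proves "$\le$" in (3). ∎
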